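# Learning Bayesian Network Classifiers from Contingency Tables: A Square-Root Threshold in the Number of Class Variable Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines how large the contingency tables read by a learning method must be if the method is to find a good Bayesian network classifier. Suppose that the true distribution on $n$ features has a class-rooted I-map with $K$ class variable parameters. We prove that tables on $\Theta(\sqrt K)$ features are necessary and sufficient. (1) With smaller tables, every method has worst-case error close to $1/2$, even with unlimited data and computation, although the Bayes error is close to $0$ and each child of the class variable has only one other parent. This covers all decomposable scores with a parent limit and all methods based on independence tests of bounded order. Conditional log likelihood learns the same distributions from $O(K\log n)$ instances. (2) For a fixed number of classes, tables on $O(\sqrt K\log^3(1/\varepsilon))$ features determine the class-posterior distribution within $\varepsilon$, and minimizing the number of class variable parameters subject to these tables recovers it.

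**Keywords:** Bayesian networks; classification; structure learning; decomposable scores; lower bounds

## 1 Introduction

A Bayesian network classifier computes its prediction from a few conditional probability tables, namely those of the class variable and its children. Most methods for learning such classifiers also work with small tables. They count the joint values of a few variables at a time, and then compute local scores, independence tests and parameter estimates from the counts.

Friedman et al. (1997) observed that scores for the joint distribution can select poor classifiers. The appropriate score, the conditional log likelihood (CLL), does not decompose into local terms. Later work either accepted the cost of CLL (Grossman and Domingos, 2004) or designed decomposable substitutes for it (Carvalho et al., 2011, 2013).

Sugahara et al. (2026) gave this problem a precise target. Their *Bayesian network optimal classifier (BNOC)* is a class-rooted I-map with the smallest *number of class variable parameters (NCP)*. The remainder of the network may be arbitrarily complicated. They showed that decomposable scores find a BNOC asymptotically when parent sets are unrestricted. For large networks, however, they had to limit parent sets to between two and five variables, and they proposed constraint-based methods as a way to scale further. They also pointed out that no one had explained why CLL should beat marginal likelihood when the dataset is large and the search is exact.

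These issues come down to one question. *If the classifier is small and correctly specified, can it be learned from small tables, whatever the rest of the network looks like?* This study answers the question for all scores and tests at once. Let $K$ bound the NCP of the BNOC. Our results are the following.

1. A method that reads tables on $o(\sqrt K)$ features is, in the worst case, no better than a coin toss. This holds even when the true classifier is almost perfect and each child of the class variable has two parents.
2. Such a method also selects features no better than random selection. Training the parameters discriminatively afterwards therefore does not help.
3. On the same distributions, CLL with a parent limit of two succeeds with $O(K\log n)$ instances.
4. The threshold is tight. At any fixed accuracy, tables on $O(\sqrt K)$ features suffice to find a classifier whose NCP is at most that of the BNOC.

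The third result uses a standard argument and is included for comparison. To our knowledge, the other three are new.

## 2 Background

This section fixes notation and reviews the closest earlier work.

### 2.1 Bayesian networks

Let $\mathbf V=\{X_0,X_1,\dots,X_n\}$, where $X_i$ has $r_i\ge2$ states, and let $q(\mathbf S)$ be the number of configurations of $\mathbf S\subseteq\mathbf V$. A Bayesian network $B=(G,\Theta)$ consists of a directed acyclic graph (DAG) $G$, with parent sets $\Pi^G_{X_i}$, and conditional probability tables $\Theta$. It defines the distribution $P_B=\prod_i\theta_{X_i\mid\Pi^G_{X_i}}$. The graph $G$ is an *I-map* of $P$ if and only if $P=P_{(G,\Theta)}$ for some $\Theta$. A dataset $D$ consists of $N$ independent complete instances from $P$.

### 2.2 Bayesian network classifiers

The class variable is $X_0$, and $\mathbf X=(X_1,\dots,X_n)$ is the vector of features. A *class-rooted DAG (CRDAG)* is a DAG in which $X_0$ has no parents. For a CRDAG,

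$$P_B(X_0\mid\mathbf X)\ \propto\ \theta_{X_0}\prod_{i:\,X_0\in\Pi^G_{X_i}}\theta_{X_i\mid\Pi^G_{X_i}}. \tag{1}$$

The parameters in (1) are the *class variable parameters*. When they are positive, (1) defines the class-posterior at every feature configuration. Their number is

$$\mathrm{NCP}(G)=r_0-1+\sum_{i:\,X_0\in\Pi^G_{X_i}}(r_i-1)\,q(\Pi^G_{X_i}). \tag{2}$$

In particular, a child of $X_0$ with $d$ feature parents contributes at least $2^{d+1}$.

**Definition 1** Bayesian Network Optimal Classifiers (Sugahara et al., 2026)
*A BNOC structure of $P$ is an I-map CRDAG of $P$ with minimum NCP. We write $\mathcal P_K$ for the set of strictly positive distributions on $\mathbf V$ whose BNOC structures have NCP at most $K$.*

For a classifier $f$, let $\mathrm{err}_P(f)=P(f(\mathbf X)\ne X_0)$. For a feature set $\mathbf S$, let $\mathrm{err}_P(\mathbf S)$ be the least error of a classifier that uses only $\mathbf S$. Let $\mathrm{err}^*_P$ be the Bayes error. We compare class-posteriors by

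$$\Delta(P,Q)=E_P\sum_{c=1}^{r_0}\bigl|P(c\mid\mathbf X)-Q(c\mid\mathbf X)\bigr|.$$

Predicting the most probable class under $Q$ has error at most $\mathrm{err}^*_P+\Delta(P,Q)$.

### 2.3 Learning from low-order marginals

If the *whole* network has bounded in-degree, marginals of bounded order suffice (Chickering, 2002; Wocjan et al., 2002), although the search can be NP-hard (Chickering et al., 2004). Bento and Montanari (2011) gave Ising models with different graphs and nearly equal low-order marginals. A recent preprint (arXiv:2612.47709) gave DAG models with different skeletons and equal proper marginals. Jayakumar et al. (2026) bounded the moment order that suffices to learn Ising models efficiently. These results concern the graph or the joint distribution, whereas ours concern prediction.

Parity functions show that a *large* classifier can be invisible in small tables. However, a parity of $d$ features needs an NCP exponential in $d$, so this example gives a lower bound of only order $\log K$.

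Our proofs borrow from polynomial approximation. The OR of $k$ bits has approximate degree $\Theta(\sqrt k)$ (Nisan and Szegedy, 1994), and such bounds are dual to pairs of distributions with equal marginals (Bogdanov et al., 2016). Lemma 1 adapts the dual polynomial of Špalek (2008). For sums and products of *independent* variables, matching low-order marginals is known to preserve the distribution approximately (Diakonikolas et al., 2010; Gopalan and Yehudayoff, 2014; Gopalan et al., 2015). Lemma 6 follows the symmetric-polynomial approach of Gopalan and Yehudayoff. Two difficulties are new here. The lower bound must preserve exact conditional independence given the entire Markov blanket, and the upper bound must allow arbitrary dependence among the features that are not children of $X_0$.

## 3 Learners of Bounded Order

**Definition 2** Tables of Order $t$
*$\mathrm{Tab}_t(P)$ is the list of marginals of $P$ on $\{X_0\}\cup\mathbf S$, over all sets $\mathbf S$ of at most $t$ features. $\mathrm{Tab}_t(D)$ is the corresponding list of exact counts in $D$.*

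**Definition 3** Learner of Order $t$
*A learner of order $t$ is a possibly randomized procedure whose output depends on $D$ only through $\mathrm{Tab}_t(D)$.*

The learner may combine all the tables in any way, and its running time is unrestricted. The definition includes the following methods.

- Exact or heuristic search with parent limit $d$ has order $d+1$ whenever each local score is computed from the counts of a variable, its parents and $X_0$. Examples are BDeu, BIC, the scores of Carvalho et al. (2011, 2013), and both BNOC algorithms of Sugahara et al. (2026) with given hyperparameters.
- A constraint-based method that tests pairs of variables given at most $d$ others has order $d+2$.
- The pairwise mutual-information filters reviewed by Brown et al. (2012) have order $2$.

Estimating parameters by maximum likelihood or expected a posteriori (EAP) from these tables does not raise the order.

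The best guarantee available at order $t$ is

$$\mathcal E(K,t)=\sup_{\mathbf V}\ \inf_{\hat f}\ \sup_{P\in\mathcal P_K}\ \limsup_{N\to\infty}\ \bigl(E\,\mathrm{err}_P(\hat f)-\mathrm{err}^*_P\bigr),$$

where $\mathbf V$ ranges over variable sets with a binary class and $\hat f$ over learners of order $t$. A coin toss shows that $\mathcal E(K,t)\le1/2$. Our main result locates the transition between the two extremes.

**Theorem 1** *For every $\varepsilon\in(0,1/2)$ there are $c,C>0$ such that, for all sufficiently large $K$,*

$$\mathcal E(K,t)\ge\tfrac12-\varepsilon\quad\text{if }t\le c\sqrt K,\qquad\qquad \mathcal E(K,t)\le\varepsilon\quad\text{if }t\ge C\sqrt K.$$

Sections 4 and 5 state stronger forms of the two bounds. All proofs are in the appendices.

## 4 Lower Bound on the Order

**Theorem 2** *For every $\varepsilon\in(0,1/2)$ there are $c>0$, $k_0$ and $m_0$ with the following property. Let $k\ge k_0$, $m\ge m_0$ and $K=4k+1$. There is a finite family $\mathcal F\subset\mathcal P_K$ of distributions on a binary class variable and $n=k(m+1)$ binary features such that:*

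1. *Every $P\in\mathcal F$ has $\mathrm{err}^*_P\le\varepsilon$. It has an I-map CRDAG with NCP $K$ in which each child of $X_0$ has exactly one other parent.*
2. *Every learner of order $t\le c\sqrt K$ that outputs a classifier $\hat f$ satisfies*
$$\liminf_{N\to\infty}\ \max_{P\in\mathcal F}\ E\,\mathrm{err}_P(\hat f)\ \ge\ \tfrac12-\varepsilon.$$
3. *For $\beta\in[0,1]$, every learner of order $t\le c\sqrt K$ that outputs a set $\hat{\mathbf S}$ of at most $\beta n$ features satisfies*
$$\liminf_{N\to\infty}\ \max_{P\in\mathcal F}\ E\,\mathrm{err}_P(\hat{\mathbf S})\ \ge\ \tfrac{1-\beta}2-\varepsilon.$$

Only $2k$ features are needed for classification, while $n$ may be arbitrarily large. Part 3 applies to the Markov blanket of any learned structure, so it holds however the parameters are trained afterwards. It also applies to the union of the blankets of several candidate structures, from which one is later chosen by validation.

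### 4.1 The hard distributions

Write $Y=X_0$, and let $Y$ be a fair sign in $\{-1,+1\}$. Fix a rational $\rho\in(0,1)$ with $\rho^2\ge1-\varepsilon$. A *$\rho$-copy* of a sign equals that sign with probability $(1+\rho)/2$.

Independently of $Y$, draw a number from a distribution $\mu$ on $\{0,\dots,k\}$. Let $\mathbf W\in\{0,1\}^k$ be a uniformly random vector with that number $|\mathbf W|$ of ones. Position $j$ is *active* if $W_j=1$. In the *reference distribution* $R$, the pairs $(U_j,Z_j)$ are independent given $(Y,\mathbf W)$, and

- $U_j$ is a $\rho$-copy of $Y$ if $j$ is active, and a fair sign otherwise;
- $Z_j$ is a $\rho$-copy of $U_j$.

We choose $\mu$ so that almost every instance has exactly one active position, while a few crowded instances have many. We then keep the law of $(Y,\mathbf W,\mathbf Z)$ and generate $\mathbf U$ anew from $(\mathbf W,\mathbf Z)$ alone. The new $\mathbf U$ is pure noise when only one position is active. Lemma 3 shows that its behavior on crowded instances can compensate for this exactly, in all marginals on $c\sqrt k$ positions.

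Finally, we hide each $Z_j$ among $m-1$ decoys, which are $\rho$-copies of $U_j$. In small tables, $Z_j$ and its decoys are interchangeable. On a typical instance, only $Z_j$ carries information about $Y$.

### 4.2 Comparison with conditional log likelihood

Consider the following variant of the method of Grossman and Domingos (2004). Use $N$ instances to compute EAP parameters, with all Dirichlet hyperparameters equal to one, for every CRDAG with NCP at most $K$. Return the network $\hat B$ with the highest CLL on $N$ further instances.

**Proposition 1** *For every $P\in\mathcal P_K$,*

$$E\,\Delta(P,P_{\hat B})^2\le\frac{4K\,(1+2\log(2n+1))}{N}.$$

*The bound also holds for any subfamily of these CRDAGs that contains an I-map of $P$.*

Only the families in (1) affect CLL. On $\mathcal F$, it is therefore enough to search over classifiers with two parents per variable. Thus, with the same candidate structures, count-based parameters and exact search, CLL succeeds while every decomposable score fails.

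## 5 Upper Bound on the Order

The next theorem allows any number of classes, any state spaces and any in-degrees.

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1/2)$. Let $P$ and $Q$ be given by Bayesian networks on $\mathbf V$ whose structures are CRDAGs with NCP at most $K$ and whose class variable parameters are positive. If*

$$\mathrm{Tab}_t(P)=\mathrm{Tab}_t(Q)\quad\text{for some }t\ge C\sqrt K\,\log^3(r_0/\varepsilon),$$

*then $\Delta(P,Q)\le\varepsilon$. If, in both structures, the children of $X_0$ have no other parents, then $t\ge C\log^3(r_0/\varepsilon)$ suffices.*

For a naive Bayes classifier among arbitrary irrelevant features, the required order is therefore independent of $K$. By Theorem 2, one additional parent raises it to order $\sqrt K$. By Theorem 3, further parents do not raise it again.

The proof tracks the total Hellinger information $H$ that the children of $X_0$ provide on an instance. When $H$ is large, the correct class wins by a large margin. When $H$ is small, a few moments determine the law of the margin. Separating the two cases requires a polynomial of degree about $\sqrt K$, because $H$ ranges over $[0,K]$.

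Theorem 3 suggests a relaxation of the BNOC.

**Definition 4** BNOC of Order $t$
*Consider the networks $B$ with CRDAG structure for which every entry of $\mathrm{Tab}_t(P_B)$ is within $N^{-1/3}$ of the corresponding relative frequency in $D$. A BNOC of order $t$ is one of these networks with minimum NCP.*

**Corollary 1** *Let $P\in\mathcal P_K$ and $t\ge C\sqrt K\log^3(r_0/\varepsilon)$, and let $\hat B$ be a BNOC of order $t$. With probability tending to one as $N\to\infty$, the NCP of $\hat B$ is at most that of a BNOC structure of $P$, and $\Delta(P,P_{\hat B})\le2\varepsilon$.*

## 6 Conclusions

We proved that learning a classifier with $K$ class variable parameters requires tables of order $\Theta(\sqrt K)$, and that this order suffices. Hence no decomposable score with a fixed parent limit, and no family of independence tests of fixed order, can retain the asymptotic guarantee of the BNOC. CLL has an advantage that neither exact search nor more data removes, because it evaluates all the features of a classifier jointly on each instance.

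The lower bound is a worst-case statement for a fixed order as $N\to\infty$. Like the BNOC theory, it does not assume faithfulness. It does not conflict with the consistency of search without a parent limit, which has order $n$. The upper bound is information-theoretic, and we do not claim that a BNOC of order $t$ can be computed efficiently. The optimal dependence on $\varepsilon$ remains open.

## Appendix A. Proof of Theorem 2

This appendix proves Lemmas 1–4 and then Theorem 2. We start with an extrapolation inequality.

**Lemma 1** *There is an absolute constant $C_0$ with the following property. Let $t\ge9$, $i\ge0$ and $M\ge i+t^2$ be integers, and let $g$ be a polynomial of degree at most $t$. Then*

$$|g(0)|\le C_0^{\,i+1}S_i,\qquad\text{where }S_i=\sum_{\ell=1}^{M-i}\ell^{-8}|g(i+\ell)|.$$

**Proof** Interpolate $g$ at the squares $1,4,\dots,t^2$ and at the eight further nodes $h^2+1$, $h=1,\dots,8$. All nodes lie in $[1,t^2]$. The coefficient of $g(a)$ in $g(0)$ is $\prod_{b\ne a}b/(b-a)$.

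If $a=j^2$, the other squares contribute a factor of absolute value

$$\frac{2\,(t!)^2}{(t-j)!\,(t+j)!}\le2.$$

Each further node $b$ contributes at most $b(b+1)/a$, because $a\le(b+1)|a-b|$. The coefficient is therefore $O(a^{-8})$. If $a$ is one of the further nodes, its coefficient is bounded uniformly in $t$, because $\prod_{l\ge1}|1-a/l^2|^{-1}$ converges. Hence $|g(0)|\le CS_0$ for an absolute constant $C$.

Translation gives $|g(j)|\le CS_j$ for $j\le i$. Consequently $S_{j-1}\le|g(j)|+S_j\le(C+1)S_j$ for $1\le j\le i$. Take $C_0=C+1$. ■

Under $R$, given $Y=y$, an active pair $(U_j,Z_j)$ has the law

$$\pi_y(u,z)=\tfrac14(1+\rho yu)(1+\rho uz).$$

Let $\pi_{\min}=(1-\rho)^2/4$. Let $\Lambda\ge4$ be a perfect square for which the vectors $\Lambda\pi_y$ have integer entries, and put $s_\ell=1+\ell\Lambda$. For $\mathbf v\in\mathbb N^4$, call the sum $|\mathbf v|$ of its entries its *level*. Let $E_{y,s}$ denote expectation when $\mathbf v$ is multinomial with $s$ draws from $\pi_y$.

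For the next two lemmas, $t\ge9$ and $J\ge\max(4t^2,\Lambda^2)$ are integers. For a polynomial $p$ in four variables, define

$$\|p\|_y=\sum_{\ell=1}^J\ell^{-2}E_{y,s_\ell}|p(\mathbf v)|.$$

**Lemma 2** *There is a constant $C_1$, depending only on $\rho$, such that every $p$ of degree at most $t$ satisfies*

$$|p(\mathbf v)|\le e^{C_1J}\|p\|_y\qquad\text{if }|\mathbf v|\le2J\Lambda, \tag{3}$$

$$|p(\mathbf v)|\le e^{C_1h\sqrt\Lambda}\|p\|_y\qquad\text{if }|\mathbf v|=s_h,\ 1\le h\le J. \tag{4}$$

**Proof** Implied constants in this proof depend only on $\rho$. If $\mathbf v'$ has level $s_\ell$ with $1\le\ell\le J$, and $\Pr(\mathbf v')$ is its multinomial probability, then

$$|p(\mathbf v')|\le\ell^2\|p\|_y/\Pr(\mathbf v'). \tag{5}$$

To prove (3), let $\mathbf v^*=(s_1,0,0,0)$. Consider the points $\mathbf v^*+\Lambda\boldsymbol\gamma$ with $\boldsymbol\gamma\in\mathbb N^4$ and $|\boldsymbol\gamma|\le t$. Their levels are $s_{1+|\boldsymbol\gamma|}\le3t\Lambda\le2J$, so their probabilities are at least $\pi_{\min}^{2J}$. By (5), $|p|\le e^{O(J)}\|p\|_y$ at these points.

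Write $\mathbf v=\mathbf v^*+\Lambda\mathbf w$, so that $|w_a|\le2J$ for each coordinate $a$. Newton's formula, with forward differences $\partial$ of step $\Lambda$, gives

$$p(\mathbf v)=\sum_{|\boldsymbol\gamma|\le t}\partial^{\boldsymbol\gamma}p(\mathbf v^*)\prod_a\binom{w_a}{\gamma_a}.$$

Thus $|p(\mathbf v)|\le(t+1)^4\,2^t(2J+1)^te^{O(J)}\|p\|_y$. Since $t\le\sqrt J$, this proves (3).

To prove (4), put $i=h\sqrt\Lambda$. If $i>J/2$, then (3) already gives the bound $e^{O(i)}\|p\|_y$. Otherwise $h\le J/4$, so $M=J-h$ satisfies $M\ge i+t^2$. Let $g(\ell)=p(\mathbf v+\ell\Lambda\pi_y)$.

For $1\le l\le M-i$, the point $\mathbf v'=\mathbf v+(i+l)\Lambda\pi_y$ has level $s'=s_{h+i+l}\ge i\Lambda$. Its deviation from the mean is that of $\mathbf v$, that is, $\mathbf v'-s'\pi_y=\mathbf v-s_h\pi_y$. Since Kullback–Leibler divergence is at most chi-squared divergence,

$$s'D_{\rm KL}(\mathbf v'/s'\,\|\,\pi_y)\le\frac{s_h^2}{\pi_{\min}s'}\le\frac{4i}{\pi_{\min}}.$$

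The method of types gives $\Pr(\mathbf v')\ge(s'+1)^{-4}\exp(-s'D_{\rm KL}(\mathbf v'/s'\|\pi_y))$ (Cover and Thomas, 2006, Theorem 11.1.4). Both $h+i+l$ and $s'+1$ are at most $6i^3l$. Hence (5) yields

$$|g(i+l)|\le(6i^3l)^6e^{4i/\pi_{\min}}\|p\|_y.$$

Lemma 1 now gives $|p(\mathbf v)|=|g(0)|\le e^{O(i)}\|p\|_y$. ■

The next lemma is the main step of the construction.

**Lemma 3** *There is a choice of $\Lambda$, depending only on $\rho$ and $\varepsilon$, with the following property. For all $t,J$ as above and $s_J\le k\le2J\Lambda$, there are a distribution $\mu$ with $\mu(1)\ge1-\varepsilon/2$ and a strictly positive distribution $P^*$ of $(Y,\mathbf W,\mathbf Z,\mathbf U)$ such that:*

- *(a) $(Y,\mathbf W,\mathbf Z)$ has the same law under $P^*$ and $R$.*
- *(b) Under $P^*$, $\mathbf U\perp\!\!\!\perp Y\mid(\mathbf W,\mathbf Z)$.*
- *(c) Under $P^*$, given that $j$ is the only active position, $U_j$ is a fair sign. Moreover, $U_j$, the pair $(Y,Z_j)$ and the pairs $(U_i,Z_i)$ for $i\neq j$ are then mutually independent.*
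- *(d) The joint law of $Y$ and any $t$ triples $(W_j,Z_j,U_j)$ is the same under $P^*$ and $R$.*

**Proof** Let $\alpha=\varepsilon/8$, and call $s_1,\dots,s_J$ the *crowded* levels. Let $\mu(s)$ be proportional to $1$ for $s=1$, to $\alpha\ell^{-2}$ for the crowded level $s=s_\ell$, and to $\tau$ for all other $s$. The number $\tau>0$ is chosen last. If it is small enough, then $\mu(1)\ge1-\varepsilon/2$.

*Step 1: a convex family of candidates.* Let $\mathbf v$ count the four values of $(U_j,Z_j)$ over the active positions. Let $\mathbf v^Z$ count the two values of $Z_j$ over these positions. Let $\hat y$ be the majority value in $\mathbf v^Z$, with ties resolved as $+1$, and put

$$\kappa_0(\mathbf v\mid\mathbf v^Z)=R(\mathbf v\mid\mathbf v^Z,\,Y=\hat y).$$

A kernel $\kappa(\mathbf v\mid\mathbf v^Z)$ defines a distribution $P_\kappa$ as follows. Draw $(Y,\mathbf W,\mathbf Z)$ from $R$, and draw $\mathbf v$ from $\kappa$. Assign the active $U_j$ uniformly at random subject to the counts $\mathbf v$. At the inactive positions, let the $U_j$ be independent $\rho$-copies of the $Z_j$.

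Call $\kappa$ *admissible* if $\kappa\ge\kappa_0/2$ at the crowded levels, and if at all other levels it makes the active $U_j$ independent fair signs. The admissible kernels form a compact convex set. For each of them, $P_\kappa$ is strictly positive and satisfies (a), (b) and (c).

*Step 2: reduction to an inequality.* Given $(Y,\mathbf v)$, both $P_\kappa$ and $R$ arrange the active pairs uniformly among the $k$ positions, and they give the inactive pairs the same law. The conditional probability of a given pattern on $t$ given positions is a constant times a product of falling factorials of the $v_a$ and of $k-|\mathbf v|$. This is a polynomial in $\mathbf v$ of degree at most $t$. Hence (d) holds if

$$E_{P_\kappa}\,p=E_R\,p\quad\text{for all }p=p_Y(\mathbf v)\text{ with }\deg p_{+1},\ \deg p_{-1}\le t. \tag{6}$$

The moments in (6) are affine functions of $\kappa$. By the separating hyperplane theorem, some admissible $\kappa$ satisfies (6) provided that, *for each* such $p$, some admissible $\kappa$ satisfies $E_{P_\kappa}p\ge E_Rp$.

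Fix $p$. Under $R$, given $(Y,\mathbf v^Z)$, the vector $\mathbf v$ is determined by two independent binomial counts. Thus, for each value of $Y$, $E_R[p\mid Y,\mathbf v^Z]$ is a polynomial of degree at most $t$. By (a), subtracting it from $p$ does not change $E_{P_\kappa}p-E_Rp$. We may therefore assume that

$$E_R[p\mid Y,\mathbf v^Z]=0, \tag{7}$$

and we must find an admissible $\kappa$ with $E_{P_\kappa}p\ge0$.

Put $\|p\|=\frac12\sum_y\|p_y\|_y$. Let $\Phi_\ell$ be the maximum of $|p_y(\mathbf v)|$ over both $y$ and all $\mathbf v$ of level $s_\ell$. By (4), for every fixed $a>0$,

$$\sum_{\ell=1}^J\Phi_\ell e^{-as_\ell}\le2\|p\|\sum_{\ell\ge1}e^{(C_1\sqrt\Lambda-a\Lambda)\ell}=o(1)\|p\|. \tag{8}$$

Here and below, $o(1)$ tends to zero as $\Lambda\to\infty$, uniformly in $p$, $t$, $J$ and $k$.

*Step 3: the gain at the crowded levels.* Let $\sigma(\mathbf v)=\operatorname{sign}p_{\hat y}(\mathbf v)$, and let $\bar\sigma$ be its mean under $\kappa_0(\cdot\mid\mathbf v^Z)$. At the crowded levels, choose

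$$\kappa=\kappa_0\cdot\Bigl(1+\frac{\sigma-\bar\sigma}4\Bigr).$$

This kernel is admissible. When $Y=\hat y$, (7) gives

$$E_{P_\kappa}[p\mid Y,\mathbf v^Z]=\tfrac14E_R\bigl[\,|p|\bigm|Y,\mathbf v^Z\bigr].$$

The active $Z_j$ are independent $\rho^2$-copies of $Y$. By Hoeffding's inequality, $Y\ne\hat y$ has probability at most $e^{-\rho^4s/2}$ at level $s$. With (8), this yields

$$\sum_{\ell=1}^J\ell^{-2}E_{P_\kappa}\bigl[p\bigm||\mathbf W|=s_\ell\bigr]\ \ge\ \tfrac14\|p\|-2\sum_{\ell=1}^J\Phi_\ell e^{-\rho^4s_\ell/2}\ \ge\ \bigl(\tfrac14-o(1)\bigr)\|p\|. \tag{9}$$

*Step 4: the loss at level one.* At level one, given $Y=y$, the active pair has the law $\pi'_y(u,z)=(1+\rho^2yz)/4$ under $P_\kappa$. Let $\chi_y=\pi'_y/\pi_y-1$. This function has mean zero under $\pi_y$ and is bounded in terms of $\rho$. Let $\bar\chi_y(\mathbf v)=\sum_av_a\chi_y(a)/|\mathbf v|$, and define

$$g_y(\ell)=E_{y,s_\ell}[p_y\,\bar\chi_y]=\sum_a\pi_y(a)\chi_y(a)\,E_{y,\ell\Lambda}\,p_y(\mathbf e_a+\mathbf v).$$

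Here $\mathbf e_a$ is a unit vector, and the second equality uses the symmetry of the draws. A multinomial moment of order $d$ is a polynomial of degree at most $d$ in the number of draws. Hence $g_y$ is a polynomial of degree at most $t$. By (7),

$$g_y(0)=E_{P_\kappa}\bigl[p\bigm|Y=y,\,|\mathbf W|=1\bigr].$$

Let $\delta=\alpha/(8C_0)$. By Hoeffding's inequality, $|\bar\chi_y|>\delta$ has probability at most $2e^{-a's}$ at level $s$, where $a'>0$ depends only on $\rho$ and $\delta$. Therefore

$$|g_y(\ell)|\le\delta\,E_{y,s_\ell}|p_y|+2\|\chi_y\|_\infty\Phi_\ell e^{-a's_\ell}.$$

Lemma 1, with $i=0$ and $M=J$, and (8) give

$$\Bigl|E_{P_\kappa}\bigl[p\bigm||\mathbf W|=1\bigr]\Bigr|\le\bigl(\tfrac\alpha8+o(1)\bigr)\|p\|. \tag{10}$$

*Step 5: conclusion.* At the remaining levels, (3) gives $|p|\le2e^{C_1J}\|p\|$. Combining this with (9) and (10),

$$\frac{E_{P_\kappa}p}{\mu(1)}\ \ge\ \Bigl(\frac\alpha4-\frac\alpha8-o(1)-2\tau(k+1)e^{C_1J}\Bigr)\|p\|.$$

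Choose $\Lambda$ so that the $o(1)$ term is at most $\alpha/16$. Then choose $\tau$ so that the last term is at most $\alpha/16$. Neither choice depends on $p$, and the right-hand side is nonnegative. By Step 2, some admissible $\kappa$ satisfies (6). Take $P^*=P_\kappa$. ■

A learner sees exact counts, so it might exploit the joint fluctuations of different tables. The next lemma excludes this.

**Lemma 4** *Let $P$ and $P'$ be strictly positive distributions on binary variables with $\mathrm{Tab}_{2t}(P)=\mathrm{Tab}_{2t}(P')$. Then the total variation distance between the laws of $\mathrm{Tab}_t(D)$ under $P$ and $P'$ tends to zero as $N\to\infty$.*

**Proof** Code all variables by $0$ and $1$. Let $\phi(\mathbf x)\in\mathbb Z^d$ list the monomials $\prod_{i\in I}x_i$ over the nonempty sets $I\subseteq\{0,\dots,n\}$ that contain at most $t$ feature indices. Then $\mathrm{Tab}_t(D)$ is a function of $N$ and $\Sigma_N=\sum_{\mathbf x\in D}\phi(\mathbf x)$.

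The vector $\phi$ has the same mean and covariance under $P$ and $P'$. Its support contains $0$. The support also contains the values of $\phi$ at the indicator vectors of the sets $I$, which form a unitriangular basis of $\mathbb Z^d$.

We use the lattice local limit theorem (Bhattacharya and Ranga Rao, 1976, Section 22). For bounded i.i.d. vectors in $\mathbb Z^d$ whose support differences generate $\mathbb Z^d$, it states that

$$\sup_{\mathbf z\in\mathbb Z^d}\bigl|\Pr(\Sigma_N=\mathbf z)-\gamma_N(\mathbf z)\bigr|=o(N^{-d/2}),$$

where $\gamma_N$ is the Gaussian density with the mean and covariance of $\Sigma_N$. This density is the same for $P$ and $P'$.

The ball of radius $a\sqrt N$ about the mean contains $O(a^dN^{d/2})$ lattice points, so it contributes $o(1)$ to the distance. By Chebyshev's inequality, its complement contributes $O(a^{-2})$. Let $N\to\infty$ and then $a\to\infty$. ■

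**Proof of Theorem 2** Take $\Lambda$ from Lemma 3, and put $J=\lfloor(k-1)/\Lambda\rfloor$ and $t'=\lfloor\sqrt J/2\rfloor$. For large $k$, Lemma 3 applies with $t'$ in place of $t$. Moreover, $t'\ge2c\sqrt K$ for a constant $c>0$ that depends only on $\varepsilon$.

For $\mathbf b\in\{1,\dots,m\}^k$, define $P_{\mathbf b}$ as follows. Draw $(Y,\mathbf W,\mathbf Z,\mathbf U)$ from $P^*$. Set $X_{j,b_j}=Z_j$, and let the $X_{j,i}$ with $i\ne b_j$ be independent $\rho$-copies of $U_j$. The features are the $W_j$ and the $X_{j,i}$, and $\mathbf U$ is discarded. Let $\mathcal F$ consist of these strictly positive distributions.

*Part 1.* Order the variables as $Y$, $\mathbf W$, $\mathbf Z$ and then the decoys. Give $Z_j$ the parents $Y$ and $W_j$. Give every other feature all the preceding features as parents. By (a) and (b), this CRDAG is an I-map, and its NCP is $1+4k$. Predicting $Z_j$ when $j$ is the only active position has error at most $\varepsilon/2+(1-\rho^2)/2\le\varepsilon$.

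*The tables do not reveal $\mathbf b$.* Any $t'$ features involve at most $t'$ positions. By (d), $\mathrm{Tab}_{t'}(P_{\mathbf b})$ is unchanged if $P^*$ is replaced by $R$ in the construction. Under $R$, the variable $Z_j$ is itself an independent $\rho$-copy of $U_j$, so the resulting distribution does not depend on $\mathbf b$.

By Lemma 4, the output of a learner of order $t\le t'/2$ therefore has the same law for all $\mathbf b$, up to $o(1)$ in total variation. Since a maximum is at least an average, it suffices to bound the error of each *fixed* output, averaged over a uniformly random $\mathbf b$.

*Part 2.* Let $\mathbf b$ be uniform, and condition on $j$ being the only active position. By (c), given $Y=y$ and $U_j=u$, the block $(X_{j,1},\dots,X_{j,m})$ has density

$$\frac1m\sum_{i=1}^m\frac{1+\rho^2yx_i}{1+\rho ux_i}$$

with respect to the law of $m$ independent $\rho$-copies of $u$. Under that law the summands are independent, have mean one, and lie in $[0,2/(1-\rho)]$. The total variation distance between the two laws is thus at most $(2(1-\rho)m)^{-1/2}$, which is at most $\varepsilon/2$ for large $m$.

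If the block consisted of independent $\rho$-copies of $U_j$, all the features would be independent of $Y$, by (c). Hence every fixed classifier has average error at least $(1-\varepsilon/2)(1/2-\varepsilon/2)\ge1/2-\varepsilon$.

*Part 3.* Fix $\mathbf S$ with $|\mathbf S|\le\beta n$. Suppose that $j$ is the only active position and $X_{j,b_j}\notin\mathbf S$. By (c), the features in $\mathbf S$ are then independent of $Y$, so every classifier on $\mathbf S$ has conditional error $1/2$. For uniform $j$ and $\mathbf b$, the probability that $X_{j,b_j}\in\mathbf S$ is at most $\beta n/(km)\le\beta+1/m$. The average of $\mathrm{err}_{P_{\mathbf b}}(\mathbf S)$ is therefore at least $\frac12\mu(1)(1-\beta-1/m)$. For large $m$, this is at least $(1-\beta)/2-\varepsilon$. ■

## Appendix B. Proof of Theorem 3

This appendix proves Lemmas 5–7 and then Theorem 3. Its notation is independent of Appendix A, and $C$ denotes absolute constants.

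A function has *degree at most $d$* if it is a sum of functions that each depend on $X_0$ and at most $d$ features. The degree of a product is at most the sum of the degrees. If $\mathrm{Tab}_t(P)=\mathrm{Tab}_t(Q)$, then $E_P$ and $E_Q$ agree on functions of degree at most $t$.

**Lemma 5** *For $0\le d\le\log_2K$, let $H_d$ have degree at most $d$ and values in $[0,K/2^d]$. Let $H=\sum_dH_d$ and $A\ge1$. There is a function $F$ of degree at most $C\sqrt K$ such that, everywhere,*

$$\frac{A}{3(A+H)}\le F\le\frac A{A+H}. \tag{11}$$

**Proof** Put $k_d=K/2^d$ and $\eta_d=2^{-d}/12$. With $T_\ell$ the Chebyshev polynomial, let

$$g_d(x)=\frac1{1+x}\Bigl(1-\frac{T_\ell(1-2x/k_d)^2}{T_\ell(1+2/k_d)^2}\Bigr).$$

This is a polynomial, because the bracket vanishes at $x=-1$. We have $T_\ell(1+2/k_d)\ge\frac12(1+2/\sqrt{k_d})^\ell$. Hence some $\ell\le C(d+1)\sqrt{k_d}$ gives $1-\eta_d\le(1+x)g_d(x)\le1$ on $[0,k_d]$. Define

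$$F=\int_0^1\prod_dg_d(\tau H_d/A)^2\,d\tau.$$

Its degree is at most $C\sum_dd(d+1)\sqrt{K/2^d}=O(\sqrt K)$.

With $a=H/A$, the integrand lies between $\frac23e^{-2\tau a}$ and $(1+\tau a)^{-2}$. The integral of the upper bound is $1/(1+a)$. The integral of the lower bound is at least $\frac23(1+2a)^{-1}\ge\frac13(1+a)^{-1}$. ■

**Lemma 6** *Let $u_1,u_2,\dots$ be finitely many complex numbers with $|1+u_j|=1$, and let $e_s$ be their elementary symmetric polynomials. For every integer $r\ge1$,*

$$\Bigl|\prod_j(1+u_j)-\sum_{s<r}e_s\Bigr|\le2(0.7)^r+\Bigl(\frac{60|e_1|}r\Bigr)^r.$$

**Proof** The hypothesis gives $\sum_j|u_j|^2=-2\operatorname{Re}e_1\le2|e_1|$. Since $|1+w|^2\le\exp(2\operatorname{Re}w+|w|^2)$, we obtain $|\prod_j(1+\zeta u_j)|\le\exp((|\zeta|+|\zeta|^2)|e_1|)$ for all complex $\zeta$. By Cauchy's estimate,

$$|e_s|\le x^{-s}\exp\bigl((x+x^2)|e_1|\bigr)\qquad\text{for all }x>0.$$

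If $|e_1|\le r/20$, take $x=2$. Then $\sum_{s\ge r}|e_s|\le2(e^{0.3}/2)^r\le2(0.7)^r$. Otherwise take $x=r/(20|e_1|)<1$. The product has modulus one, so the left-hand side of the lemma is at most $1+re^{r/10}x^{-r}\le(3/x)^r$. ■

Add class labels modulo $r_0$. For $c\in\{1,\dots,r_0-1\}$, define the margin and the loss

$$M^Q_c=\log\frac{Q(X_0\mid\mathbf X)}{Q(X_0+c\mid\mathbf X)},\qquad\psi(x)=\frac1{(1+e^x)^2}.$$

**Lemma 7** *Let $Q$ be as in Theorem 3, and let $L$ be an even integer exceeding an absolute constant. Let $P$ be any distribution with $\mathrm{Tab}_t(P)=\mathrm{Tab}_t(Q)$, where $t\ge CL^3\sqrt K$. Then, for every $c$,*

$$\bigl|E_P\,\psi(M^Q_c)-E_Q\,\psi(M_c^Q)\bigr|\le e^{-L/2}.$$

*If the children of $X_0$ have no other parents in the structure of $Q$, then $t\ge CL^3$ suffices.*

**Proof** Generate the variables under $Q$ in a topological order that starts with $X_0$. Let $j$ range over $0$ and the indices of the children of $X_0$.

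For a child $X_j$, let $a_j$ be the row of its table selected by its parents. Let $b_j$ be the row selected when $X_0$ is replaced by $X_0+c$. For $j=0$, let $a_0$ be the class prior and $b_0(y)=a_0(y+c)$. Write $E_j$ for averaging over $X_j\sim a_j$. Under $Q$, this is conditional expectation given the preceding variables. Define

$$m_j=\log\frac{a_j(X_j)}{b_j(X_j)},\qquad\delta_j=1-e^{-m_j/2},\qquad h_j=1-\sum_x\sqrt{a_j(x)b_j(x)},\qquad H=\sum_jh_j.$$

By (1), $M:=M^Q_c=\sum_jm_j$. Direct computation gives

$$E_j\delta_j=h_j,\qquad E_j\delta_j^2=2h_j. \tag{12}$$

If $X_j$ has $d$ feature parents, then $h_j\in[0,1]$ has degree at most $d$. By (2), there are at most $K/2^d$ such indices $j$. Hence Lemma 5 applies to $H$. Also by (2), every function of a single $m_j$ has degree at most $\log_2K\le2\sqrt K$.

We use the following moment bound twice. Suppose that $v_j$ is a real function of $X_j$ and the preceding variables, and that $E_je^{\lambda v_j}\le e^{\lambda ah_j}$ for constants $\lambda,a>0$. Each $h_j$ depends only on variables preceding $X_j$, so iterated conditioning gives $E_Q\exp(\lambda(\sum_jv_j-aH))\le1$. Since $x_+^r\le r!\,\lambda^{-r}e^{\lambda x}$,

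$$\Bigl\|\Bigl(\sum_jv_j-aH\Bigr)_+\Bigr\|_r\le\frac r\lambda\qquad(r=1,2,\dots), \tag{13}$$

where $\|\cdot\|_r$ is the $L^r(Q)$ norm.

*Step 1: large $H$ forces a large margin.* Let $w_j=\min(m_j,2)$. Then

$$w_j\ge2\delta_j,\qquad w_j^2e^{|w_j|/2}\le C\delta_j^2.$$

The second inequality holds because the ratio of its two sides is continuous in $m_j\ne0$ and stays bounded as $m_j$ tends to $0$ or $\pm\infty$. Put $Z=\sum_j(w_j-E_jw_j)$. By (12), $M\ge2H+Z$ everywhere.

For $|\lambda|\le1/2$, Taylor's theorem gives $e^{\lambda w_j}\le1+\lambda w_j+C\lambda^2\delta_j^2$. Hence $E_je^{\lambda(w_j-E_jw_j)}\le e^{2C\lambda^2h_j}$. Fix $\lambda\in(0,1/2]$ with $2C\lambda\le1/18$, and put $A=36L/\lambda$. Applying (13) to $Z$ and $-Z$ with $a=1/18$ gives

$$\Bigl\|\frac Z{A+H}\Bigr\|_L\le\frac1{18}+\frac{2L}{\lambda A}=\frac19.$$

Take $F$ from Lemma 5. The nonnegative function $(ZF/A)^L$ has degree $O(L\sqrt K)$. Its expectation is therefore at most $9^{-L}$ under both $Q$ and $P$. By (11), it exceeds $3^{-L}$ whenever $|Z|>A+H$. Markov's inequality shows that, under both distributions,

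$$M\ge H-A\quad\text{with probability at least }1-3^{-L}. \tag{14}$$

*Step 2: restriction to small $H$.* Let $r=C_2L^3$, where $C_2$ is a large absolute integer constant. Note that $r$ is even. Define

$$\Gamma=\sum_{s=r}^{18r}\binom{18r}sF^s(1-F)^{18r-s}.$$

This is a binomial tail probability, so it lies in $[0,1]$. Its degree is $O(r\sqrt K)$. A union bound gives $\Gamma\le\binom{18r}rF^r\le(50F)^r$, and so

$$\Gamma H^r\le(50A)^r. \tag{15}$$

If $H\le2A$, then $F\ge1/9$, and the Chernoff bound gives $1-\Gamma\le e^{-r/4}\le e^{-L}$.

Let $\varphi(x)=\psi(x)/(1+e^{-x-2A})$. On the event in (14) we have $M\ge-A$, so $|\psi(M)-\varphi(M)|\le e^{-A}$. On the same event, either $H\le2A$ or $M\ge A$, so $(1-\Gamma)\varphi(M)\le e^{-L}$. Thus, under both distributions,

$$E\,|\psi(M)-\Gamma\varphi(M)|\le3e^{-L}. \tag{16}$$

*Step 3: characteristic functions.* Fix a real $\xi$ with $|\xi|\le L$, and let $u_j=e^{\mathrm i\xi m_j}-1$. Then $e^{\mathrm i\xi M}=\prod_j(1+u_j)$, and

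$$|u_j|\le CL|\delta_j|,\qquad|u_j-2\mathrm i\xi\delta_j|\le CL^2\delta_j^2.$$

For $|m_j|\le1$, these bounds follow from Taylor's theorem. For $|m_j|>1$, they hold because $|u_j|\le2$ and $|\delta_j|$ is bounded away from zero.

Let $v_j$ be any one of $\pm\operatorname{Re}u_j$ and $\pm\operatorname{Im}u_j$, with the same choice for all $j$. By (12), both $|E_jv_j|$ and $E_jv_j^2$ are $O(L^2h_j)$. Since $|v_j|\le2$, it follows that $E_je^{1000v_j}\le e^{1000ah_j}$ with $a=O(L^2)$.

The modulus of $e_1=\sum_ju_j$ is at most $2aH$ plus the sum of the four corresponding positive parts in (13). By (13) and (15),

$$\bigl(E_Q\,\Gamma|e_1|^r\bigr)^{1/r}\le100aA+\frac{4r}{1000}\le\frac r{120},$$

where the last step holds for large $C_2$ because $aA=O(L^3)$.

The functions $\Gamma|e_1|^r$ and $\Gamma\sum_{s<r}e_s$ have degree $O(r\sqrt K)$. They therefore have the same expectations under $P$ and $Q$. Lemma 6 gives

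$$\bigl|E_P\,\Gamma e^{\mathrm i\xi M}-E_Q\,\Gamma e^{\mathrm i\xi M}\bigr|\le2\bigl(2(0.7)^r+2^{-r}\bigr)\le e^{-L}. \tag{17}$$

*Step 4: Fourier inversion.* On the strip $|\operatorname{Im}x|\le\pi/2$, we have $|1+e^{\pm x}|\ge\max(1,|e^{\pm x}|)$. Hence $\varphi$ is analytic there, with

$$|\varphi(x)|\le\min\bigl(1,\ e^{-2\operatorname{Re}x},\ e^{\operatorname{Re}x+2A}\bigr).$$

The integral of this bound along a horizontal line is at most $2A+2$. Shifting the contour in the Fourier transform shows that $\varphi(x)=\int\hat\varphi(\xi)e^{\mathrm i\xi x}d\xi$ with $|\hat\varphi(\xi)|\le Ae^{-|\xi|}$.

Use (17) for $|\xi|\le L$ and the trivial bound $2$ elsewhere. This gives $|E_P\Gamma\varphi(M)-E_Q\Gamma\varphi(M)|\le6Ae^{-L}$. With (16), the difference in the lemma is at most $(6+6A)e^{-L}$, which is at most $e^{-L/2}$ for large $L$.

Finally, suppose that the children of $X_0$ have no other parents. Then $H$ has degree zero, so we may take $F=A/(A+H)$, which also has degree zero. Every function whose expectations we equated then has degree at most $r$. ■

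**Proof of Theorem 3** Define the risk $\mathcal R_P(Q)=\sum_{c=1}^{r_0-1}E_P\,\psi(M_c^Q)$. At a given feature configuration, let $(p_y)$ and $(q_y)$ be the class-posteriors of $P$ and $Q$. Put

$$p_{yz}=\frac{p_y}{p_y+p_z},\qquad q_{yz}=\frac{q_y}{q_y+q_z}.$$

The pair of classes $\{y,z\}$ contributes $p_y(1-q_{yz})^2+p_zq_{yz}^2$ to the conditional risk. Completing the square gives

$$\mathcal R_P(Q)-\mathcal R_P(P)=E_P\sum_{y<z}(p_y+p_z)(p_{yz}-q_{yz})^2\ge0. \tag{18}$$

By symmetry, $\mathcal R_Q(Q)\le\mathcal R_Q(P)$. Apply Lemma 7 to the margins of $Q$, and again with the roles of $P$ and $Q$ exchanged. With $\gamma=r_0e^{-L/2}$, we obtain

$$\mathcal R_P(Q)\le\mathcal R_Q(Q)+\gamma\le\mathcal R_Q(P)+\gamma\le\mathcal R_P(P)+2\gamma. \tag{19}$$

Since $p_y-q_y=\sum_z(p_yq_z-p_zq_y)$ and $|p_yq_z-p_zq_y|\le(p_y+p_z)|p_{yz}-q_{yz}|$,

$$\sum_y|p_y-q_y|\le2\sum_{y<z}(p_y+p_z)|p_{yz}-q_{yz}|.$$

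The weights $p_y+p_z$ sum to $r_0-1$. The Cauchy–Schwarz inequality, (18) and (19) now give

$$\Delta(P,Q)\le2\sqrt{2r_0\gamma}\le3r_0e^{-L/4}.$$

This is at most $\varepsilon$ for a suitable $L=O(\log(r_0/\varepsilon))$. ■

## Appendix C. Proofs of Corollary 1, Theorem 1 and Proposition 1

**Proof of Corollary 1** For each of the finitely many CRDAGs, the set of tables attainable by its parameters is compact. The relative frequencies are within $O_p(N^{-1/2})$ of $\mathrm{Tab}_t(P)$. Hence, with probability tending to one, a structure is feasible in Definition 4 exactly when it represents some $Q$ with $\mathrm{Tab}_t(Q)=\mathrm{Tab}_t(P)$. Every BNOC structure of $P$ does so, which proves the claim about NCP.

Take such a $Q$ for the selected structure. Each of its families in (1) contains at most $\log_2K\le t$ features. The class variable parameters of $Q$ are thus the corresponding conditional probabilities of $P$, which are positive. Those of $\hat B$ differ from them by $o_p(1)$, because $\mathrm{Tab}_t(P_{\hat B})$ converges to $\mathrm{Tab}_t(P)$. Theorem 3 gives $\Delta(P,P_{\hat B})\le\varepsilon+o_p(1)$. ■

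**Proof of Theorem 1** For the lower bound, apply parts 1 and 2 of Theorem 2 with $\varepsilon/2$ and $k=\lfloor(K-1)/4\rfloor$. Since $\mathcal F$ is finite, a single member attains the maximum for infinitely many $N$. For the upper bound, apply Corollary 1 with $\varepsilon/2$ and predict the most probable class. ■

**Proof of Proposition 1** We use the argument of Barron and Cover (1991). A candidate's class-posterior is determined by listing each child of $X_0$, marked as a child, followed by its feature parents. By (2), this list has length at most $K$. The set $\mathcal Q$ of candidate posteriors therefore has size at most $(2n+1)^K$.

Let $Q^*$ be the fitted network of an I-map among the candidates. If $S$ is binomial with parameters $s$ and $\theta$, then $E[\theta/(S+1)]\le1/(s+1)$. By this inequality and Jensen's inequality, a row of the table of $X_i$ estimated from $s$ instances has expected Kullback–Leibler loss at most

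$$\log\frac{s+r_i}{s+1}\le\frac{r_i-1}{s+1}.$$

Weight each row in (1) by its probability, and apply the binomial inequality again to $s$. The total is at most $K/(N+1)$. This bounds the expected joint divergence when the tables outside (1) are set to their true values. By the chain rule, it also bounds the expected divergence of the class-posterior of $Q^*$ from that of $P$.

Now condition on the first $N$ instances. For $Q\in\mathcal Q$, put $\ell_Q=\log\bigl(Q(X_0\mid\mathbf X)/P(X_0\mid\mathbf X)\bigr)$ and $d(Q)=-2\log E_Pe^{\ell_Q/2}$. Let $S_Q$ be the sum of $\ell_Q$ over the second $N$ instances. Then

$$E\sum_{Q\in\mathcal Q}e^{(S_Q+Nd(Q))/2}=|\mathcal Q|.$$

For the selected posterior $\hat Q$, Jensen's inequality gives $E[S_{\hat Q}+Nd(\hat Q)]\le2\log|\mathcal Q|$. Since $S_{\hat Q}\ge S_{Q^*}$, averaging over the first sample yields

$$E\,d(\hat Q)\le\frac{K+2K\log(2n+1)}N.$$

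Finally, the comparison of total variation and Hellinger distance gives $\Delta(P,Q)^2\le8(1-E_Pe^{\ell_Q/2})\le4d(Q)$. ■

## References

A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37:1034–1054, 1991.

J. Bento and A. Montanari. On the trade-off between complexity and correlation decay in structural learning algorithms. arXiv:1110.1769, 2011.

R. N. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *Advances in Cryptology (CRYPTO)*, 2016.

G. Brown, A. Pocock, M.-J. Zhao, and M. Luján. Conditional likelihood maximisation: A unifying framework for information theoretic feature selection. *JMLR*, 13:27–66, 2012.

A. M. Carvalho, T. Roos, A. L. Oliveira, and P. Myllymäki. Discriminative learning of Bayesian networks via factorized conditional log-likelihood. *JMLR*, 12:2181–2210, 2011.

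A. M. Carvalho, P. Adão, and P. Mateus. Efficient approximation of the conditional relative entropy with applications to discriminative learning of Bayesian network classifiers. *Entropy*, 15:2716–2735, 2013.

*Causal discovery from batched marginal tables: Information loss, sharp thresholds and finite-sample recovery*. Preprint, arXiv:2612.47709.

D. M. Chickering. Optimal structure identification with greedy search. *JMLR*, 3:507–554, 2002.

D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 5:1287–1330, 2004.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

I. Diakonikolas, P. Gopalan, R. Jaiswal, R. A. Servedio, and E. Viola. Bounded independence fools halfspaces. *SIAM Journal on Computing*, 39:3441–3462, 2010.

N. Friedman, D. Geiger, and M. Goldszmidt. Bayesian network classifiers. *Machine Learning*, 29:131–163, 1997.

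P. Gopalan, D. Kane, and R. Meka. Pseudorandomness via the discrete Fourier transform. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*, 2015.

P. Gopalan and A. Yehudayoff. Inequalities and tail bounds for elementary symmetric polynomials with applications. arXiv:1402.3543, 2014.

D. Grossman and P. Domingos. Learning Bayesian network classifiers by maximizing conditional likelihood. In *Proceedings of the International Conference on Machine Learning*, pages 361–368, 2004.

A. Jayakumar, S. Shukla, M. Vuffray, A. Y. Lokhov, and S. Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

S. Sugahara, K. Kato, J. Cussens, and M. Ueno. Learning Bayesian network classifiers to minimize class variable parameters. *JMLR*, 27:1–41, 2026.

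P. Wocjan, D. Janzing, and T. Beth. Required sample size for learning sparse Bayesian networks with many variables. arXiv:cs/0204052, 2002.
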